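# A Short Proof of the Characterization of Sign-Solvable Linear Complementarity Problems with Nonzero Diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear complementarity problem (LCP) is *sign-solvable* if the signs of its coefficients determine which sign patterns occur among its solutions. For coefficient matrices with nonzero diagonals, Kakimura characterized this property through the total sign-nonsingularity of a residual matrix. We give a short proof of his characterization that uses only elementary linear algebra. The theory of mixed dominating matrices, on which the original proof relies, is replaced by the operation of doubling one entry of a matrix. We also make explicit a term-rank condition without which the statement fails.

## 1 Introduction

A real square matrix $A$ and a real vector $b$ define the linear complementarity problem

$$\begin{array}{lll} \mathrm{LCP}(A,b): & \text{find} & (w,z) \\ & \text{s.t.} & w = Az + b,\quad w^{\mathrm T} z = 0,\quad w \geq 0,\quad z \geq 0. \end{array}$$

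A general reference is Cottle, Pang, and Stone [3]. The problem has *nonzero diagonals* if $a_{ii}\neq 0$ for every $i$.

Qualitative matrix theory, which goes back to Samuelson [11], asks what can be deduced from the signs of the data alone; see Brualdi and Shader [2]. Write $\mathcal Q(X)$ for the set of matrices whose entries have the same signs ($+$, $0$, or $-$) as those of $X$. A square matrix $X$ is *sign-nonsingular* if $\mathcal Q(X)$ contains no singular matrix, and *term-singular* if every term in the expansion of $\det X$ is zero. Now let $X$ have $m$ rows and at least $m$ columns. It is *totally sign-nonsingular* if each of its $m\times m$ submatrices has one of these two properties. It has *row-full term-rank* if at least one of these submatrices is not term-singular.

Following his work with Iwata on linear programs [6], Kakimura [7] called $\mathrm{LCP}(A,b)$ *sign-solvable* if all the problems $\mathrm{LCP}(\tilde A,\tilde b)$ with $(\tilde A\ \tilde b)\in\mathcal Q((A\ b))$ have the same set of sign patterns of solutions. For problems with nonzero diagonals, he gave a reduction that either detects that there is no solution or leaves a *residual* submatrix $M'$ of $(A\ b)$. This submatrix is *row-mixed*: each of its rows contains a positive and a negative entry. His main theorem [7, Theorem 3.1] says that, in the second case, sign-solvability holds exactly when $M'$ has no rows or is totally sign-nonsingular. The last condition must be understood to include row-full term-rank, as an example in Section 3 shows.

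The purpose of this paper is to prove that theorem more simply, with no appeal to outside results. We keep three ideas from [7]: the reduction, the use of Cramer's rule on a complementary basis, and the rescaling of a row-mixed matrix so that its rows sum to zero. The rest changes as follows.

- **Necessity.** The proof in [7] passes from linear systems with nonnegative signed solutions to matrices with nonnegative signed null space. It then quotes results of Fischer and Shapiro [5] and of Fischer, Morris, and Shapiro [4] on mixed dominating matrices. We need none of these notions or results. We follow the single pattern $w=0$, $z>0$ of the residual problem, and double one entry.
- **Sufficiency.** The proof in [7] uses a lemma on principal minors, two further cases for the numerators in Cramer's rule, and a separate argument for problems without solutions. We scale the complementary basis so that it is just $A$ with some entries erased. One observation then handles all the determinants.

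The tools themselves are familiar. Lemma 2.1 is classical [2], and perturbing entries within $\mathcal Q(X)$ is a standard device for sign-solvable linear systems [2, 9]. The conclusion of Lemma 3.3 is the one obtained in [5] for mixed dominating matrices, and conditions akin to its hypothesis were studied by Ando and Brualdi [1] and by Lee and Shader [10]. We claim no novelty for either lemma. The contribution is that these two short lemmas suffice.

We know of no earlier proof of the theorem other than Kakimura's. All numbering and comparisons refer to the November 2006 text of [7]. We have not been able to consult its later versions, which may already contain the two small corrections noted below.

We use the following notation. The rows and columns of $A$ are indexed by $N=\{1,\dots,n\}$, and $M=(A\ b)$ has column set $N+g:=N\cup\{g\}$. Submatrices and subvectors are written $M[I,J]$ and $b[I]$. A vector is *positive* if all its entries are positive, and $\mathbf 1$ is the all-one vector.

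Section 2 proves that total sign-nonsingularity of $M$ is sufficient for sign-solvability when the diagonals are nonzero. Section 3 describes the reduction and proves the characterization. Section 4 records what the proof gives for Kakimura's algorithm.

## 2 Totally Sign-Nonsingular Matrices

We begin with the basic fact about signs of determinants.

**Lemma 2.1.** *If a square matrix $X$ is sign-nonsingular or term-singular, then no two expansion terms of $\det X$ have opposite signs.*

*Proof.* We may assume that $X$ is sign-nonsingular, of order $m$. The determinant has no zero on the convex set $\mathcal Q(X)$, so it has constant sign there. Choose a nonzero term $p$ of $\det X$ and multiply its $m$ entries by $t>0$. The matrix stays in $\mathcal Q(X)$, and its determinant is a polynomial in $t$ with leading term $p\,t^m$. Taking $t$ large shows that $p$ has the sign of $\det X$. □

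The next theorem is [7, Theorem 2.2].

**Theorem 2.2.** *If $A$ has nonzero diagonals and $M=(A\ b)$ is totally sign-nonsingular, then $\mathrm{LCP}(A,b)$ is sign-solvable.*

*Proof.* Let $(w,z)$ be a solution of $\mathrm{LCP}(A,b)$, and put $J=\{j\mid z_j>0\}$. For $\tilde M=(\tilde A\ \tilde b)\in\mathcal Q(M)$, let $\tilde B$ be obtained from $\tilde A$ by setting to zero the off-diagonal entries in the columns outside $J$.

Each minor of order $n$ of $(\tilde B\ \tilde b)$ is the sum of a fixed subset of the terms of the corresponding minor of $\tilde M$. The sign of each term is independent of $\tilde M$, and by Lemma 2.1 there is no cancellation. Hence the sign of each such minor is independent of $\tilde M$. Moreover, $\det\tilde B\ne0$, because the diagonal term survives. By Cramer's rule, the unique solution $\tilde x$ of $\tilde B\tilde x+\tilde b=0$ has a sign pattern independent of $\tilde M$.

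The invertible change of variables

$$(\tilde w_j,\tilde z_j)=\begin{cases}(0,\ \tilde x_j), & j\in J,\\ (-\tilde a_{jj}\tilde x_j,\ 0), & j\in N\setminus J,\end{cases}$$

gives $\tilde B\tilde x=\tilde A\tilde z-\tilde w$. Thus the system

$$\tilde w=\tilde A\tilde z+\tilde b,\qquad \tilde w[J]=0,\qquad \tilde z[N\setminus J]=0$$

also has a unique solution, with a sign pattern independent of $\tilde M$. For $\tilde M=M$, this solution is $(w,z)$. So $(\tilde w,\tilde z)$ always has the sign pattern of $(w,z)$, and therefore solves $\mathrm{LCP}(\tilde A,\tilde b)$.

We have shown that every solution pattern for $M$ is a solution pattern for $\tilde M$. Exchanging $M$ and $\tilde M$ gives the reverse inclusion. □

## 3 Characterization for LCPs with Nonzero Diagonals

Throughout this section, $A$ has nonzero diagonals.

### 3.1 The Residual Row-Mixed Matrix

We recall the reduction of [7] and, for completeness, verify it. Start with $U=V=N$. In each round, let $I_-$ be the set of nonpositive rows of $M[U,V+g]$, zero rows included, and let $I_+$ be the set of its nonzero nonnegative rows.

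- If $I_-\cup I_+=\emptyset$, stop.
- If $b_i<0$ for some $i\in I_-$, stop and say that the reduction *fails*.
- Otherwise, remove $I_-\cup I_+$ from $U$. Remove from $V$ the indices in $I_+$ and all $j$ such that $a_{ij}\ne0$ for some $i\in I_-$. Then begin a new round.

The procedure depends only on the signs of $M$. If it does not fail, the final sets $U$ and $V$ define the *residual row-mixed matrix* $M'=(A'\ b')=M[U,V+g]$, which may have no rows. The associated system is

$$w'=A'z'+b',\qquad w'_iz'_i=0\ \ (i\in V),\qquad w'\ge0,\qquad z'\ge0. \tag{1}$$

Its sign-solvability is defined as for an LCP, with coefficients ranging over $\mathcal Q(M')$.

**Lemma 3.1.** *If the reduction fails, then $\mathrm{LCP}(A,b)$ has no solution. Otherwise $V\subseteq U$, and $\mathrm{LCP}(A,b)$ is sign-solvable if and only if* (1) *is.*

*Proof.* The following properties hold at the start, and we check that each completed round preserves them:

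- (i) $V\subseteq U$;
- (ii) $M[N\setminus U,V+g]$ is nonnegative;
- (iii) every solution $(w,z)$ of $\mathrm{LCP}(A,b)$ has $z[N\setminus V]=0$.

An index $i\in V$ that leaves $U$ also leaves $V$: by the rule if $i\in I_+$, and because $a_{ii}\neq0$ if $i\in I_-$. This gives (i). On the remaining columns, the rows in $I_+$ are nonnegative and those in $I_-$ are zero. This gives (ii).

For (iii), note that at the start of the round any solution satisfies

$$w_i=\sum_{j\in V}a_{ij}z_j+b_i. \tag{2}$$

If $i\in I_+\cap V$, then $a_{ii}>0$ and $0=w_iz_i\ge a_{ii}z_i^2$, so $z_i=0$. If $i\in I_-$, then all terms on the right of (2) are nonpositive, so all of them vanish. This gives (iii). It also shows that no solution exists if the round fails.

Suppose now that the reduction does not fail. By (iii), every solution of the LCP restricts to a solution of (1). Conversely, given a solution of (1), extend $z'$ by zeros to $z$ and put $w=Az+b$. For $i\notin U$, we have $z_i=0$ by (i), and (2) is a sum of nonnegative terms by (ii). Hence $(w,z)$ solves the LCP, and the signs of the added entries are determined by the signs of $M$ and $z'$.

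Thus the two sets of solution patterns determine each other by a rule that is the same throughout $\mathcal Q(M)$. Every member of $\mathcal Q(M')$ is the residual matrix of a member of $\mathcal Q(M)$, so the lemma follows. □

### 3.2 Characterization

We can now state the main theorem.

**Theorem 3.2** (Kakimura [7, Theorem 3.1])**.** *A problem $\mathrm{LCP}(A,b)$ with nonzero diagonals is sign-solvable if and only if one of the following holds:*

- (a) *the reduction fails;*
- (b) *the residual matrix $M'$ has no rows;*
- (c) *the residual matrix $M'$ has at least one row and is totally sign-nonsingular with row-full term-rank.*

In [7], case (a) is dealt with during the reduction and is not listed in the theorem. The term-rank condition is discussed after the proof.

A row-mixed matrix can be rescaled so that, in each row, the positive entries sum to $1$ and the negative entries sum to $-1$. Therefore, if $M'$ has a row,

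$$\text{some matrix in }\mathcal Q(M')\text{ has }\mathbf 1\text{ as a null vector.} \tag{3}$$

The only other fact we need is the following.

**Lemma 3.3.** *Let $X$ be a matrix with no zero row. If every matrix in $\mathcal Q(X)$ has a positive null vector, then every matrix in $\mathcal Q(X)$ has linearly independent rows.*

*Proof.* Suppose that $C\in\mathcal Q(X)$ and $y^{\mathrm T}C=0$ with $y_i\ne0$. Double a nonzero entry $c_{ij}$ of row $i$. The resulting matrix $\hat C$ lies in $\mathcal Q(X)$, so it has a positive null vector $x$. Then

$$0=y^{\mathrm T}\hat Cx=y^{\mathrm T}Cx+y_ic_{ij}x_j=y_ic_{ij}x_j\neq0,$$

a contradiction. □

*Proof of Theorem 3.2.* We use Lemma 3.1 throughout. In case (a), no problem with the given signs has a solution. In case (b), we have $U=V=\emptyset$ and (1) is the empty system. In both cases the LCP is sign-solvable. It remains to show, when $M'$ has a row, that (1) is sign-solvable if and only if (c) holds.

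*Necessity.* Suppose that (1) is sign-solvable. By (3), a solution with $w'=0$ and $z'$ positive exists for one member of $\mathcal Q(M')$, and hence for all of them. Thus each $\tilde M'\in\mathcal Q(M')$ has a positive null vector $\binom{z'}{1}$, and so has rank $|U|$ by Lemma 3.3. Its null space therefore has dimension $|V|+1-|U|\ge1$. Since $V\subseteq U$, we conclude that $U=V$ and that the null space is spanned by a positive vector.

A linear dependence among $|U|$ of the $|U|+1$ columns of $\tilde M'$ would give a nonzero null vector with a zero entry, which is impossible. Hence every submatrix of $M'$ of order $|U|$ is sign-nonsingular, and (c) holds.

*Sufficiency.* Under (c), the matrix $M'$ has a sign-nonsingular submatrix of order $|U|$, so every member of $\mathcal Q(M')$ has rank $|U|$. By (3), this rank is less than $|V|+1$, and therefore $U=V$. Thus (1) is $\mathrm{LCP}(A',b')$, which has nonzero diagonals. It is sign-solvable by Theorem 2.2. □

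The term-rank condition in (c) is automatic when $U=V$, since $A'$ then has nonzero diagonals. It only excludes the case in which $M'$ is square and term-singular. The proof in [7] uses it tacitly, by treating a square totally sign-nonsingular matrix as sign-nonsingular. To see that it cannot be dropped, take

$$A=\begin{pmatrix}1&-1&0&0\\-1&1&0&0\\1&-1&1&0\\0&0&-1&-1\end{pmatrix},\qquad b=0.$$

The reduction removes row 4 and columns 3 and 4, leaving

$$M'=\begin{pmatrix}1&-1&0\\-1&1&0\\1&-1&0\end{pmatrix}.$$

This matrix is term-singular, so it meets the literal definition of total sign-nonsingularity. The LCP has the solution $w=0$, $z=(1,1,0,0)^{\mathrm T}$. After $a_{11}$ is doubled, however, $w=0$ forces $z_1=z_2=0$. Hence the LCP is not sign-solvable.

## 4 Consequences for the Algorithm

The proof also supplies the two facts on which the algorithm of [7, Section 4] rests. An $m\times(m+1)$ matrix $X$ is an *S-matrix* if the null space of every member of $\mathcal Q(X)$ is spanned by a positive vector [2, 9].

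**Corollary 4.1.** *Suppose that $A$ has nonzero diagonals, that the reduction does not fail, and that $M'$ has a row. Then $\mathrm{LCP}(A,b)$ is sign-solvable if and only if $M'$ is an S-matrix. In that case, it has a solution $(w,z)$ with*

$$z_j>0\iff j\in V,\qquad\quad w_i>0\iff i\notin U\ \text{ and }\ M[\{i\},V+g]\neq0 .$$

*Proof.* The first paragraph of the necessity proof shows that sign-solvability makes $M'$ an S-matrix. The second shows that an S-matrix satisfies (c), which gives the converse by Theorem 3.2. For the last assertion, take a solution of (1) with $w'=0$ and $z'$ positive, and extend it as in Lemma 3.1. □

Klee [8] recognizes S-matrices with $m$ rows in $\mathrm O(m^2)$ time. The reduction followed by this test is Kakimura's polynomial-time algorithm.

The condition on $w_i$ must include the column $g$, which formula (6) of [7] omits. For example, if $A$ is the identity matrix of order two and $b=(1,-1)^{\mathrm T}$, then $U=V=\{2\}$ and $a_{12}=0$, yet the unique solution has $w_1=1$.
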